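# BILEVEL PROGRAMMING AND COMPLEMENTARITY CONSTRAINTS: STRONG STABILITY WITHOUT MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong stability in the sense of Kojima is studied for M- and S-stationary points. For programs with complementarity constraints and $C^2$ data, both properties are characterized by finitely many first and second order conditions at the reference point. Neither a constraint qualification nor nondegeneracy of the multipliers is assumed. For the Karush-Kuhn-Tucker reformulation of a bilevel program with $C^2$ upper level and $C^3$ lower level data, the conditions are sufficient if the lower level multiplier is unique. They are also necessary if the lower level satisfies LICQ, although only the bilevel data are perturbed.

**Key words:** *bilevel programming, mathematical programs with equilibrium constraints, M-stationarity, S-stationarity, strong stability*

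**Mathematics Subject Classification:** *90C31, 90C33, 91A65*

## 1 Introduction

In an optimistic bilevel program, a leader chooses $x\in\mathbb R^n$ together with a best reply $y\in\mathbb R^m$ of a follower:

$$\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x)\le0,\quad y\in\operatorname*{Argmin}_{y'}\{f(x,y'):g(x,y')\le0\}.\tag{1.1}$$

Replacing the lower level by its Karush-Kuhn-Tucker (KKT) conditions gives

$$\min_{x,y,\lambda}F(x,y)\quad\text{s.t.}\quad G(x)\le0,\quad \mathcal L(x,y,\lambda)=0,\quad 0\le\lambda\perp-g(x,y)\ge0,\tag{1.2}$$

where $\mathcal L=\nabla_yf+\nabla_yg^\top\lambda$. This is a mathematical program with equilibrium constraints (MPEC). A stationary point is strongly stable if it persists under small perturbations of the data, remains locally unique and moves only slightly. For nonlinear programs, this property was introduced and characterized by Kojima [11], see also [10].

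Dempe and Franke [1, Theorem 4.5] gave a sufficient condition for strong stability of an M-stationary point of (1.2). They assume the linear independence constraint qualification MPEC-LICQ, that the two multipliers of a biactive pair of constraints never both vanish, and that a generalized Jacobian is regular.

For general MPECs, the closest results are due to Günzel, Hernández Escobar and Rückmann. They characterized strongly stable M-stationary points under MPEC-LICQ [3]. They also characterized strong stability of S-stationary points which are weakly nondegenerate, meaning that biactive multipliers never both vanish [4]. The necessity of constraint qualifications is studied in [4, 5]. For the weaker concept of C-stationarity, see [8] under MPEC-LICQ and [6] under a condition of Mangasarian-Fromovitz type.

We remove MPEC-LICQ and weak nondegeneracy from the assumptions.

- Theorem 4.1 characterizes all strongly stable M-stationary points of an MPEC with $C^2$ data. Without MPEC-LICQ, negative or jointly vanishing biactive multipliers are compatible with stability. They are governed by an exchange condition resembling a simplex pivot.
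- Theorem 4.2 does the same for S-stationary points. In particular, weak nondegeneracy turns out to be necessary.
- Theorem 6.2 carries the conditions over to (1.2) with $f,g\in C^3$, where only $F,G,f,g$ are perturbed. They are sufficient if the lower level multiplier is unique, and necessary under the lower level LICQ. Example 6.5 shows that necessity can fail without the lower level LICQ. We give no characterization for the pair $(x,y)$ in that case.

We write $U_r(z)$ for an open ball, $\operatorname{supp}u$ for the set of indices of the nonzero entries of $u$, and $c_J$ for the subvector of $c$ with indices in $J$. A quadratic form on $\{0\}$ is regarded as positive definite with determinant $1$.

## 2 Basic Notions and Definitions

We consider the problem $P=(F,c)$ with $C^2$ data on $\mathbb R^N$,

$$\min_zF(z)\quad\text{s.t.}\quad c_j(z)=0\ \ (j\in\mathcal E),\quad c_j(z)\ge0\ \ (j\in\mathcal G),\quad 0\le c_j(z)\perp c_{j^*}(z)\ge0\ \ (j\in\mathcal C).\tag{2.1}$$

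The three index sets are finite and disjoint, and $\mathcal C$ is partitioned into pairs $\{j,j^*\}$. The active set of a feasible point is $I(z)=\{j:c_j(z)=0\}$.

An index set $J$ is *admissible* if it contains $\mathcal E$ and meets every pair. For such a set let

$$J^+=\{j\in J:J\setminus\{j\}\text{ is admissible}\},\qquad W_J=\{u:\operatorname{supp}u\subseteq J,\ u_j\ge0\ (j\in J^+)\}.$$

Thus $J^+$ consists of $J\cap\mathcal G$ and the pairs contained in $J$. If $B\subseteq J$ is admissible, then $B^+\subseteq J^+$ and $J\setminus J^+\subseteq B$.

**Definition 2.1.** A feasible point $z$ is *M-stationary* if there are an admissible $J\subseteq I(z)$, called a *pattern* of $z$, and a multiplier $u\in W_J$ with

$$\nabla F(z)=\sum_ju_j\nabla c_j(z).\tag{2.2}$$

It is *S-stationary* if $I(z)$ is a pattern.

These are the usual concepts. At a biactive pair, S-stationarity requires $u_j,u_{j^*}\ge0$, and M-stationarity also allows $u_ju_{j^*}=0$.

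**Definition 2.2.** *MPEC-LICQ* holds at $z$ if the gradients $\nabla c_j(z)$, $j\in I(z)$, are linearly independent. The no nonzero abnormal multiplier constraint qualification (*NNAMCQ*, see [13]) holds at $z$ if, for every admissible $J\subseteq I(z)$, the only $v\in W_J$ with $\sum_jv_j\nabla c_j(z)=0$ is $v=0$.

**Definition 2.3.** An M-stationary point $\bar z$ of $P$ is *strongly stable* if there is $r>0$ with the following property. To each $\varepsilon\in(0,r]$ there corresponds $\delta>0$ such that every problem within distance $\delta$ of $P$ in $C^2(\operatorname{cl}U_r(\bar z))$ has exactly one M-stationary point in $U_r(\bar z)$, and this point lies in $U_\varepsilon(\bar z)$. Strong stability of an S-stationary point is defined with S in place of M throughout.

A $C^k$ function on a closed ball has an extension to the whole space with comparable norm. Hence one may equivalently measure the distance on one neighborhood and require uniqueness in a smaller one. In particular, the property is local and independent of coordinates.

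We use the following classical result.

**Theorem 2.4 (Kojima [11]).** *A KKT point of a nonlinear program with $C^2$ data is strongly stable, as a KKT point, in each of the following cases.*

*(i) LICQ holds. Moreover, for all sets $J$ of active constraints containing the equations and the inequalities with positive multiplier, the Hessian of the Lagrangian restricted to the orthogonal complement of the gradients in $J$ has a determinant of one and the same nonzero sign.*

*(ii) The Mangasarian-Fromovitz constraint qualification (MFCQ) holds. Moreover, for every multiplier, the Hessian of the Lagrangian is positive definite on the orthogonal complement of the gradients of the equations and of the inequalities with positive multiplier.*

## 3 Stationarity and Bases

Fix an M-stationary point $\bar z$ of $P$ and put $I=I(\bar z)$ and $a_j=\nabla c_j(\bar z)$. For admissible $J,B\subseteq I$ define

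$$\begin{aligned}
M_J&=\Big\{u\in W_J:\ \sum_ju_ja_j=\nabla F(\bar z)\Big\},\\
T_J&=\{d:\ a_j^\top d=0\ (j\in J)\},\\
K(J,B)&=\{d:\ a_j^\top d\ge0\ (j\in J),\ \ a_j^\top d\le0\ (j\in B)\},\\
H(u)&=\nabla^2F(\bar z)-\sum_ju_j\nabla^2c_j(\bar z).
\end{aligned}$$

**Definition 3.1.** An admissible set $J\subseteq I$ is a *basis* if the vectors $a_j$, $j\in J$, are linearly independent and $M_J\neq\emptyset$. The only element of $M_J$ is then denoted by $u^J$. A basis $J$ is

- *rigid* if $|J|=N$ and $u^J_l>0$ for all $l\in J^+$,
- *exceptional at* $j\in J\cap\mathcal C$ if $j^*\in I\setminus J$ and $u^J_j\le0$.

A basis need not span $\mathbb R^N$. Related index sets occur as working sets in [2].

If $J$ is rigid and $P'=(F',c')$ is close to $P$, the system $c'_J=0$ has exactly one solution $z_J(P')$ near $\bar z$. The corresponding multiplier remains positive on $J^+$. Therefore

$$z_J(P')\text{ is M-stationary for }P'\text{ whenever it is feasible.}\tag{3.1}$$

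**Lemma 3.2.** *Let NNAMCQ hold at $\bar z$, and let $J\subseteq I$ be admissible.*

*(i) Let $P^k\to P$ and $z^k\to\bar z$, and let $u^k\in W_J$ satisfy (2.2) for $P^k$ at $z^k$. Then $(u^k)$ is bounded, and its cluster points lie in $M_J$.*

*(ii) $M_J\subseteq\operatorname{conv}\{u^B:B\subseteq J\text{ is a basis}\}$.*

*(iii) If $u\in M_J$, $j\in J\cap\mathcal C$, $j^*\in I\setminus J$ and $u_j\le0$, then $J$ contains a basis which is exceptional at $j$.*

*(iv) Suppose that $J$ contains no exceptional basis, and let $u\in M_J$. Then $u$, and every vector of $W_J$ close to it, satisfies*

$$u_j\ge0\ \ (j\in I^+),\qquad u_j+u_{j^*}>0\ \text{ for all pairs }\{j,j^*\}\subseteq I.\tag{3.2}$$

*The set $J(u)=(I\setminus I^+)\cup\operatorname{supp}u$ is admissible, and $u\in M_{J(u)}$.*

*Proof.* (i) If $\|u^k\|\to\infty$ along a subsequence, a cluster point of $u^k/\|u^k\|$ violates NNAMCQ. The rest follows by continuity.

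(ii) We use induction on $|J|$. Let $u\in M_J$. If $J$ is not a basis, there is $v\ne0$ supported in $J$ with $\sum v_ja_j=0$. By NNAMCQ, $v$ has entries of both signs in $J^+$. So the line $u+\mathbb Rv$ meets $M_J$ in a compact segment. Each endpoint has a zero entry at some $l\in J^+$ and lies in $M_{J\setminus\{l\}}$.

(iii) By (ii), some basis $B\subseteq J$ has $u_j^B\le0$. It contains $j$ because $j^*\notin B$.

(iv) Consider a pair in $I$. If only one of its indices lies in $J$, that entry of $u$ is positive by (iii). If both lie in $J$, both entries are nonnegative. They cannot both vanish, since otherwise (iii) would apply to $J\setminus\{j^*\}$. The assertions follow. □

We shall need the second order condition

$$H(u^J)\text{ is positive definite on }T_J\text{ for every basis }J.\tag{3.3}$$

The map $H$ is affine, and $T_J\subseteq T_B$ for $B\subseteq J$. Under NNAMCQ, Lemma 3.2(ii) therefore shows that (3.3) implies

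$$H(u)\text{ is positive definite on }T_J\text{ for all admissible }J\subseteq I\text{ and all }u\in M_J.\tag{3.4}$$

## 4 Characterization of Strongly Stable Points

**Theorem 4.1.** *An M-stationary point $\bar z$ of (2.1) is strongly stable if and only if NNAMCQ holds at $\bar z$ and one of the following alternatives occurs.*

*(a) MPEC-LICQ holds, no basis is exceptional, and the determinant of $H(u^J)$ on $T_J$ has the same nonzero sign for all bases $J$.*

*(b) MPEC-LICQ fails, (3.3) holds, and the following is true whenever a basis $J$ is exceptional at an index $j$:*

- *(E1) $J$ is rigid.*
- *(E2) Writing $a_{j^*}=\sum_{l\in J}\kappa_la_l$, there is $l\in J$ with $\kappa_l>0$ such that $(J\cup\{j^*\})\setminus\{l\}$ is a rigid basis.*
- *(E3) $K(J,B)=\{0\}$ for every basis $B$.*

**Theorem 4.2.** *A point is a strongly stable S-stationary point of (2.1) if and only if it is a strongly stable M-stationary point and no basis is exceptional.*

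The conditions involve finitely many linear systems and quadratic forms. Alternative (a) is the situation treated in [3]. The new part of Theorem 4.1 is (b). We prove sufficiency here and necessity in Section 5.

**Lemma 4.3.** *Let NNAMCQ hold at $\bar z$, and let no basis be exceptional. If (a) or (3.3) holds, then $\bar z$ is strongly stable both as an M-stationary and as an S-stationary point.*

*Proof.* Consider the relaxed program

$$\min F(z)\quad\text{s.t.}\quad c_j(z)=0\ \ (j\in I\setminus I^+),\qquad c_j(z)\ge0\ \ (j\in I^+).$$

Its multiplier set at $\bar z$ is $M_I$, and NNAMCQ implies MFCQ for it.

Let $(P',z)$ be close to $(P,\bar z)$. If $z$ is M-stationary for $P'$, its multiplier satisfies (3.2) by Lemma 3.2(i) and (iv). So $z$ is a KKT point of the relaxation of $P'$. Conversely, the multiplier of such a KKT point satisfies (3.2) for the same reason, applied with $J=I$. By complementary slackness, one constraint of each pair in $I$ is then active. Hence $z$ is feasible and S-stationary for $P'$.

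The three kinds of stationary points thus coincide locally. In case (a), the sets in Theorem 2.4(i) are bases, so that result applies. Under (3.3), Theorem 2.4(ii) applies by (3.4) with $J=J(u)$. □

This proves sufficiency of (a). Once Theorem 4.1 is established, it also gives the "if" part of Theorem 4.2. We turn to (b).

**Lemma 4.4.** *Under NNAMCQ and (b), there are $r,\delta>0$ such that every problem within distance $\delta$ of $P$ has at most one M-stationary point in $\operatorname{cl}U_r(\bar z)$.*

*Proof.* Otherwise there are $P^k\to P$ with distinct M-stationary points $z^k,\hat z^k\to\bar z$. Put $t_k=\|\hat z^k-z^k\|$. After passing to a subsequence, the patterns $J,\hat J$ are constant, the multipliers converge, $u^k\to u\in M_J$ and $\hat u^k\to\hat u\in M_{\hat J}$, and $(\hat z^k-z^k)/t_k\to d\ne0$.

For $j\in J$ we have $c_j^k(z^k)=0\le c_j^k(\hat z^k)$, so $a_j^\top d=\lim c_j^k(\hat z^k)/t_k\ge0$. Together with the symmetric statement, this gives $d\in K(J,\hat J)$. Both patterns contain bases by Lemma 3.2(ii), and $K$ grows when its arguments shrink. Since $K(\hat J,J)=-K(J,\hat J)$, (E3) shows that neither pattern contains an exceptional basis. Thus $u^k$ and $\hat u^k$ satisfy (3.2) for large $k$.

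Taylor expansion of the Lagrangian at $z^k$ yields

$$F^k(\hat z^k)-F^k(z^k)=\langle u^k,c^k(\hat z^k)\rangle+\tfrac12t_k^2\,d^\top H(u)d+o(t_k^2).$$

Adding the symmetric identity, we get

$$0=\langle u^k,c^k(\hat z^k)\rangle+\langle\hat u^k,c^k(z^k)\rangle+\tfrac12t_k^2\,d^\top\big(H(u)+H(\hat u)\big)d+o(t_k^2).\tag{4.1}$$

The constraints in $I\setminus I^+$ vanish at both points. Hence every summand of the two scalar products is nonnegative, and $d^\top(H(u)+H(\hat u))d\le0$.

Dividing (4.1) by $t_k$ gives $u_ja_j^\top d=\hat u_ja_j^\top d=0$ for all $j$. Also $a_j^\top d=0$ for $j\in I\setminus I^+\subseteq J\cap\hat J$. So $d\in T_{J(u)}\cap T_{J(\hat u)}$, which contradicts (3.4) and Lemma 3.2(iv). □

Existence cannot be obtained by local minimization, because $\bar z$ need not be a local minimizer (Example 5.10). We follow a generic path of problems instead, an idea familiar from one-parametric optimization [7, 12].

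**Proposition 4.5.** *Under NNAMCQ and (b), $\bar z$ is a strongly stable M-stationary point.*

*Proof.* Let $\mathcal N$ be the open $\delta$-ball around $P$. If $r$ and $\delta$ are small, every M-stationary point $z\in\operatorname{cl}U_r(\bar z)$ of a problem $P'\in\mathcal N$, with active set $I'$, has the following properties.

1. It is the only such point of $P'$, and $I'\subseteq I$. Its multipliers are bounded uniformly in $P'$.
2. NNAMCQ and (3.3) hold for $(P',z)$.
3. If $(P',z)$ has an exceptional basis, then $I'\supseteq J\cup\{j^*\}$ for some basis $J$ of $(P,\bar z)$ which is exceptional at $j$.
4. Rigid bases of $(P,\bar z)$ contained in $I'$ are rigid bases of $(P',z)$, and the positive coefficients $\kappa_l$ in (E2) remain positive.

Indeed, suppose that one of these fails along a sequence tending to $(P,\bar z)$, and pass to convergent multipliers by Lemma 3.2(i). This contradicts Lemma 4.4 for property 1, NNAMCQ or (3.4) for property 2, Lemma 3.2(iii) for property 3, and continuity for property 4.

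By the bound on the multipliers, limits of these stationary points are M-stationary. So the set $\mathcal S$ of problems in $\mathcal N$ having such a point is closed in $\mathcal N$. Moreover, the point tends to $\bar z$ as $P'\to P$. We reduce $\delta$ so that it always lies in $U_{r/2}(\bar z)$. It remains to prove $\mathcal S=\mathcal N$.

*Claim: if $P'\in\mathcal S$ and $|I'|\le N+1$, then $P'$ is an interior point of $\mathcal S$.*

If $(P',z)$ has no exceptional basis, this follows from property 2 and Lemma 4.3. Otherwise, property 3 and (E1) give $I'=J\cup\{j^*\}$. Take $l$ from (E2) and put $B=I'\setminus\{l\}$. By property 4, $J$ and $B$ are rigid for $(P',z)$.

For $P''$ near $P'$, the points $z_J(P'')$ and $z_B(P'')$ lie on the curve $c''_{J\setminus\{l\}}=0$. We parametrize this curve by $s=c''_l$. Since $\kappa_l>0$, the function $c''_{j^*}$ is strictly increasing in $s$. The point $z_J(P'')$ belongs to $s=0$, and $z_B(P'')$ belongs to the zero of $c''_{j^*}$. If $c''_{j^*}(z_J(P''))\ge0$, then $z_J(P'')$ is feasible. Otherwise $z_B(P'')$ has $s>0$ and is feasible. The claim follows from (3.1).

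Now choose a basis $J$ of $P$ and add a small positive constant to each $c_j$, $j\in I\setminus J$. By the claim, the resulting problem $P^0$ is interior to $\mathcal S$. Let $P^1\in\mathcal N$ be arbitrary, and put $(F^t,c^t)=(1-t)P^0+tP^1$.

For every set $D$ of $N+2$ indices, the image of the $C^1$ map $(z,t)\mapsto-c^t_D(z)$ is a null set in $\mathbb R^{N+2}$. So for almost every vector $q$, at most $N+1$ components of $c^t(z)+q$ vanish at any $(z,t)$. For small $q$ of this kind, the set

$$\{t\in[0,1]:(F^t,c^t+q)\in\mathcal S\}$$

contains $0$, is closed, and is open by the claim. Thus it contains $1$. Letting $q\to0$ gives $P^1\in\mathcal S$. □

## 5 Necessity of the Conditions

Perturbations of (1.1) produce only special perturbations of (1.2). We therefore prove necessity in two settings at once. In the *general setting*, all $C^2$ perturbations of (2.1) are permitted. In the *bilevel setting*, $z=(x,y)$, $N=n+m$, and the problem has the form

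$$\min F(x,y)\quad\text{s.t.}\quad-G(x)\ge0,\quad 0\le y_i+q_i\perp\partial_{y_i}f\ge0\ \ (i\le p_0),\quad\partial_{y_i}f=0\ \ (p_0<i\le m).\tag{5.1}$$

Here only $(F,G,f,q)$ is perturbed, and strong stability refers to the norm of $C^2\times C^2\times C^3\times\mathbb R^{p_0}$. We call the constraints of (5.1) $G$-rows, $y$-rows and $f$-rows. All perturbations in this section are permitted ones.

Two operations are available in both settings.

- Constants may be added to all constraints. In particular, we can *restrict to* an admissible $J\subseteq I$ by adding small positive constants to $c_j$, $j\in I\setminus J$.
- Suppose that (2.2) holds for $(F,c,z,u)$ and that $(c^k,z^k,u^k)\to(c,z,u)$. We can *restore* (2.2) for $(c^k,z^k,u^k)$ with objectives $F^k\to F$. To do so, add to $F$ a small linear function multiplied by a fixed cut-off function. This changes $F$ only in a prescribed neighborhood of $z$.

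**Lemma 5.1.** *Let $\bar z$ be feasible with active set $I$. The following holds in both settings.*

*(i) An arbitrarily small perturbation preserving $c(\bar z)$ makes $(a_j)_{j\in J}$ linearly independent for all admissible $J\subseteq I$ with $|J|\le N$.*

*(ii) Let $J,B\subseteq I$ be admissible and $0\ne d\in K(J,B)$. As $t\downarrow0$, there are $c^t\to c$ for which $\bar z$ and $\bar z+td$ are feasible, $c^t_J(\bar z)=0$ and $c^t_B(\bar z+td)=0$.*

*(iii) Let $J\subseteq I$ be admissible, and let $v\ne0$ be supported in $J$ with $\sum v_ja_j=0$. After an arbitrarily small preliminary perturbation preserving $c(\bar z)$ and this relation, the following is true. For all $b$ and $z^0$ there are, as $\varepsilon\downarrow0$, constraints $c^\varepsilon\to c$ and vectors $v^\varepsilon\to v$ supported in $J$ with*

$$c^\varepsilon(\bar z)=c(\bar z),\qquad c^\varepsilon(z^0)=c(z^0),\qquad\sum_jv_j^\varepsilon\nabla c_j^\varepsilon(\bar z)=\varepsilon b.$$

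*(iv) Let $J$ be admissible with $I\cap\mathcal G\subseteq J\subseteq I$, and let $z^0\ne\bar z$. There are $c^\varepsilon\to c$ with $c^\varepsilon(z^0)=c(z^0)$, and points $z^\varepsilon\to\bar z$ which are feasible for $c^\varepsilon$ with active set $J$.*

*Proof.* We use that $S\mapsto Sd$ maps the symmetric matrices onto $\mathbb R^N$ if $d\neq0$. By $\chi$ we denote a smooth function which equals $1$ near $\bar z$ and, if $z^0\ne\bar z$, vanishes near $z^0$.

(i) The general setting is clear. In the bilevel setting, we can vary $\nabla G(\bar x)$ and $\nabla^2f(\bar z)$ freely while preserving $c(\bar z)$. Independence means that some minor, a polynomial in these entries, is nonzero. So it suffices to find one independent choice for each $J$.

Take a minimal admissible $J_0\subseteq J$ containing all $y$-rows of $J$. It has $m$ elements. Choose $\nabla^2_{yy}f$ as the identity, and give the $f$-rows in $J_0$ zero $x$-derivatives. The remaining rows of $J$ are at most $n$ in number and are $G$-rows or $f$-rows. Choose their $x$-derivatives linearly independent.

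(ii) For $j\in I$, add $t\max\{-a_j^\top d,0\}$ to $c_j$. The new value at $\bar z+td$ is $t\max\{a_j^\top d,0\}+o(t)$. It suffices to remove the error $o(t)$. In the general setting, use an affine function which vanishes at $\bar z$ and has slope $o(1)$.

In the bilevel setting, the $y$-rows have no error. The $G$-rows have none if $d_x=0$, and otherwise the correction can be chosen to depend only on $x$. For the $f$-rows, add $\frac12(z-\bar z)^\top S_t(z-\bar z)$ to $f$ with suitable symmetric $S_t\to0$.

(iii) In the general setting, choose $l$ with $v_l\ne0$, add $\varepsilon\chi(z)\,b^\top(z-\bar z)/v_l$ to $c_l$, and put $v^\varepsilon=v$.

In the bilevel setting, let $\gamma\in\mathbb R^m$ be the part of $v$ belonging to the $f$-rows. If $\gamma\ne0$, choose a symmetric $S$ with $S(0,\gamma)=b$. Add $\frac\varepsilon2\chi(z)(z-\bar z)^\top S(z-\bar z)$ to $f$, and put $v^\varepsilon=v$.

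If $\gamma=0$, the $y$-part of $\sum v_ja_j=0$ shows that $v$ is supported on $G$-rows. Take a minimal admissible $J_0\subseteq J$. As the preliminary perturbation, add a small multiple of $\|y-\bar y\|^2$ to $f$ so that $\nabla_yc_{J_0}(\bar z)$ is nonsingular. Then $b=\sum_{j\in J_0}w_ja_j+(b',0)$ for some $w$ supported in $J_0$ and some $b'\in\mathbb R^n$. Put $v^\varepsilon=v+\varepsilon w$, and add $\varepsilon\chi_0(x)\,b'^\top(x-\bar x)/v_l$ to a $G$-row with $v_l\ne0$. Here $\chi_0=1$ near $\bar x$, and $\chi_0(x^0)=0$ if $x^0\ne\bar x$.

(iv) In the general setting, add $\varepsilon\chi$ to $c_j$ for $j\in I\setminus J$, and put $z^\varepsilon=\bar z$. In the bilevel setting, obtain $z^\varepsilon$ by increasing $\bar y_i$ by $\varepsilon$ for each $y$-row in $I\setminus J$. Then add $\chi(z)\,w^\top y$ to $f$, with $w=O(\varepsilon)$ chosen so that at $z^\varepsilon$ the $f$-rows in $J$ equal $0$ and those in $I\setminus J$ equal $\varepsilon$. □

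For a strongly stable point of either type, let $\mathcal N$ be an open ball around $P$ on which the stationary point $\sigma(P')\in U_r(\bar z)$ of that type exists and is unique.

**Lemma 5.2.** *If $\bar z$ is a strongly stable S-stationary point, then $\sigma(P')$ is the only M-stationary point of $P'\in\mathcal N$ in $U_r(\bar z)$. In particular, $\bar z$ is a strongly stable M-stationary point.*

*Proof.* Let $z\ne z^0=\sigma(P')$ be another one. We may enlarge its pattern $J$ to contain all active indices in $\mathcal G$. Apply Lemma 5.1(iv) at $z$, and restore (2.2) at $z^\varepsilon$ and at $z^0$. This yields a problem in $\mathcal N$ with two S-stationary points. □

In the general setting, results of the following type appear in [4, 5]. We need it in the bilevel setting as well.

**Lemma 5.3.** *NNAMCQ holds at a strongly stable M-stationary point $\bar z$.*

*Proof.* Otherwise, choose a minimal admissible $J\subseteq I$ such that some $0\ne v\in W_J$ satisfies $\sum v_ja_j=0$. By minimality, $v_j>0$ on $J^+$. Restrict to $J$ and carry out the preliminary perturbation of Lemma 5.1(iii). Denote the resulting constraints again by $c$.

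Let $F'$ be near $F$, and suppose that $z^0=\sigma(F',c)\ne\bar z$. Apply Lemma 5.1(iii) with $b=\nabla F'(\bar z)$. Then $\bar z$ is stationary for $(F',c^\varepsilon)$ with multiplier $v^\varepsilon/\varepsilon\in W_J$. Restoring (2.2) at $z^0$ contradicts uniqueness. So $\bar z$ is stationary for all $F'$ near $F$, and the vectors $a_j$, $j\in J$, span $\mathbb R^N$.

Choose $l$ with $v_l\ne0$, and obtain $c'$ by subtracting $\varepsilon/v_l$ from $c_l$, where $\varepsilon>0$. A feasible point $z$ near $\bar z$ has $c'_j(z)=0$ on $J\setminus J^+$ and $c'_j(z)\ge0$ on $J^+$. With positive constants $C_1,C_2$ independent of $\varepsilon$, we get

$$\|z-\bar z\|\le C_1\|c_J(z)\|\le C_2\big(\langle v,c'(z)\rangle+\varepsilon\big)=C_2\langle v,c(z)\rangle=o(\|z-\bar z\|).\tag{5.2}$$

In a fixed ball $U_\rho(\bar z)$, this forces $z=\bar z$ and $\varepsilon=0$. Hence $\sigma(F,c')\notin U_\rho(\bar z)$. Undo the shift near $\bar z$ by a cut-off function supported in this ball. For small $\varepsilon$, the resulting problem lies in $\mathcal N$ and has the two stationary points $\bar z$ and $\sigma(F,c')$, a contradiction.

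The last perturbation is permitted in the general setting. It is also permitted in the bilevel setting if $l$ can be chosen as an $f$-row, since we can cut off a multiple of $y_i$ in $f$.

In the remaining case, $v$ is supported on $G$-rows. Then $J^+$ consists of $G$-rows and $|J\setminus J^+|=m$. So the gradients of the rows in $J^+$ span $\mathbb R^n\times\{0\}$, and (5.2) holds with $x$ in place of $z$. The $x$-part of $\sigma(F,c')$ thus stays outside a fixed ball around $\bar x$. A cut-off function of $x$ alone now gives the contradiction. □

For the rest of the proof, $\bar z$ is a strongly stable M-stationary point. By Lemmas 5.3 and 3.2(i), we can shrink $\mathcal N$ so that every $\sigma(P')$ lies in $U_{r/2}(\bar z)$ and satisfies NNAMCQ, with uniformly bounded multipliers. Limits of these points are M-stationary, so uniqueness makes $\sigma$ continuous on $\mathcal N$.

Lemmas 5.4–5.8 are asserted for **every** problem $P'\in\mathcal N$ with $\sigma(P')=\bar z$. They may therefore be applied after small perturbations which keep $\bar z$ stationary.

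**Lemma 5.4.** *If $J$ is a rigid basis, then $K(J,B)=\{0\}$ for every basis $B$.*

*Proof.* Otherwise, apply Lemma 5.1(ii) and restore (2.2) at $\bar z+td$ with multiplier $u^B$. By (3.1), $\bar z$ is a second stationary point. □

Let $\operatorname{ind}J$ be the number of negative eigenvalues of $H(u^J)$ on $T_J$. Lemmas 5.5 and 5.8 adapt arguments from nonlinear programming [9, 11] to the permitted perturbations.

**Lemma 5.5.** *For every basis $J$, the form $H(u^J)$ is nonsingular on $T_J$. If $J$ and $B=J\cup\{l\}$ are bases, then $\operatorname{ind}J=\operatorname{ind}B$.*

*Proof.* Adding $\sum w_jc_j$ to $F$ changes the multiplier by $w$ and leaves the Lagrangian unchanged. So we may restrict to $J$ and assume $u^J>0$ on $J^+$. For objectives near $F$, every critical point near $\bar z$ on the manifold $\{c_J=0\}$ is then M-stationary.

Use the orthogonal projection $s$ of $z-\bar z$ onto $T_J$ as a chart, and let $\varphi(s)$ represent $F$. The Hessian of $\varphi$ at $0$ is $H(u^J)$ on $T_J$. If $d\ne0$ lies in its kernel, then $\nabla\varphi(td)=o(t)$. Choose symmetric $S_t\to0$ with $tS_td=-\nabla\varphi(td)$. After adding $\frac12s^\top S_ts$ to $F$, both $0$ and $td$ are critical, a contradiction.

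For the second assertion let $l\notin J$. Then $u^B=u^J=:u$ and $u_l=0$. Restrict to $B$, and arrange $u>0$ on $B^+\setminus\{l\}$ as above. By the first assertion, the system

$$\nabla F(z)=\sum_{j\in B}u_j\nabla c_j(z),\qquad c_J(z)=0,\qquad c_l(z)=t$$

has a $C^1$ solution $(z(t),u(t))$ through $(\bar z,u)$. Put $d=z'(0)$. Differentiation shows that $T_J=T_B\oplus\mathbb Rd$, that this sum is $H(u)$-orthogonal, and that $d^\top H(u)d=u_l'(0)$.

Suppose that $u_l'(0)<0$, and let $t>0$ be small. For the objective $F-u_l(t)c_l$, the point $z(t)$ is stationary with pattern $J$, and $\bar z$ is stationary with pattern $B$. This is impossible. Hence $d^\top H(u)d\ge0$, and the indices agree. □

The exchange condition comes from the following count.

**Lemma 5.6.** *Let $|I|=N+1$, and let all bases be rigid. Let $v\neq0$ be supported in $I$ with $\sum v_ja_j=0$. Then there are exactly two bases. They have the form $I\setminus\{l\}$, one with $v_l>0$ and one with $v_l<0$.*

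*Proof.* Every basis has the form $I\setminus\{l\}$, and $v_l\ne0$ by independence. Choose $w$ with $\langle v,w\rangle=1$, and let $P^\varepsilon=(F,c+\varepsilon w)$ for small $\varepsilon\ne0$ of either sign. For a basis $I\setminus\{l\}$, the point $z^l=z_{I\setminus\{l\}}(P^\varepsilon)=\bar z+O(\varepsilon)$ satisfies

$$v_l\big(c_l(z^l)+\varepsilon w_l\big)=\langle v,c(z^l)+\varepsilon w\rangle=\varepsilon+o(\varepsilon).$$

So these points are distinct. By (3.1), $z^l$ is M-stationary exactly if $\varepsilon v_l>0$.

On the other hand, $\sigma(P^\varepsilon)\to\bar z$. By Lemma 3.2(i) and (ii), its pattern contains a basis, so it is one of the points $z^l$. Existence and uniqueness for both signs of $\varepsilon$ give the assertion. □

**Lemma 5.7.** *If $J$ is exceptional at $j$, then (E1) and (E2) hold.*

*Proof.* Restrict to $J\cup\{j^*\}$. Then $I=J\cup\{j^*\}$ and $I^+=J^+\cup\{j,j^*\}$.

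*Step 1: $|J|=N$.* Suppose that $|J|<N$. By Lemma 5.1(i) and a small change of $F$, we may assume that MPEC-LICQ holds, $u^J_j<0$, and $u^J>0$ on $J^+$. By Lemma 5.5, $\bar z$ is an isolated critical point of $F$ on $\{c_J=0\}$.

Subtract $\varepsilon>0$ from $c_{j^*}$. As $\varepsilon\downarrow0$, the stationary point tends to $\bar z$, and by MPEC-LICQ its multiplier tends to $u^J$. Its pattern therefore contains $J^+$ and $j$. It does not contain $j^*$, because the $j$-th multiplier is negative. So the pattern is $J$, and the point equals $\bar z$. But $\bar z$ has become infeasible.

*Step 2: general position.* Apply Lemma 5.1(i). Normalize the relation $\sum_{l\in I}v_la_l=0$ by $v_{j^*}=1$. Then $v_l\ne0$ for all $l\in I^+$.

Any $u$ supported in $J$ and close to $u^J$ can be made a solution of (2.2) by a small change of $F$. The solutions supported in $I$ then form the line $u+\mathbb Rv$. For $l\in I^+$, the set $I\setminus\{l\}$ is a basis exactly if

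$$u[l]:=u-\frac{u_l}{v_l}\,v\in W_{I\setminus\{l\}}.$$

Call $u$ *generic* if the ratios $u_l/v_l$, $l\in I^+$, are pairwise distinct. In this case every point of the line has at most one zero entry in $I^+$, so all bases are rigid. By Lemma 5.6, their number is zero or two.

*Step 3: $J$ is rigid.* Suppose that $u^J_i=0$ for some $i\in J^+$. In Step 2, choose $u$ with $u_i=0$, $u_j<0$ and $u>0$ on $J^+\setminus\{i\}$. Arrange that the ratios are distinct, except that those of $i$ and $j^*$ are both zero. The vectors $u^\pm$, obtained by replacing $u_i$ by $\pm s$, are generic for small $s>0$. We compare their bases.

- For $l\in I^+\setminus\{i,j^*\}$, the vector $u[l]$ has no zero entry in $I^+\setminus\{l\}$. So $I\setminus\{l\}$ is a basis for both signs or for neither.
- The set $I\setminus\{i\}$ is a basis for neither sign. It contains $j$ and $j^*$, whereas $u^\pm[i]$ is close to $u$ and has a negative $j$-th entry.
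- The set $I\setminus\{j^*\}=J$ is a basis for $u^+$ but not for $u^-$.

The numbers of bases differ by one, which contradicts Step 2. This proves (E1).

*Step 4: the exchange.* Approximate the problem as in Step 2, with generic $u$ satisfying $u_j<0$ and $u>0$ on $J^+$. Then $J$ is a basis and $v_{j^*}>0$. By Lemma 5.6, the only other basis is $B=I\setminus\{l\}$ for some $l$ with $v_l<0$. Write $u[l]=u+\tau v$, so that $\tau=u[l]_{j^*}$. We claim that

$$l\in\mathcal C\quad\text{and}\quad u[l]_{l^*}<0.\tag{5.3}$$

If $l=j$, then $\tau=-u_j/v_j<0$, as claimed.

Let $l\ne j$. Then $j,j^*\in B^+$, so $\tau>0$ and $u[l]_j>0>u_j$. Hence $u[j]$ lies on the segment from $u$ to $u[l]$. The set $I\setminus\{j\}$ is not a basis, and $(I\setminus\{j\})^+=J^+$. So $u[j]$, and therefore $u[l]$, has a negative entry at some $i\in J^+$. This index lies in $B\setminus B^+$, which forces $i=l^*$. This proves (5.3).

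Now let the approximating problems converge to the given one, with $l$ constant. Lemma 3.2(i) gives an element of $M_B$ whose $l^*$-th entry is nonpositive. By Lemma 3.2(iii), $B$ contains an exceptional basis. That basis is rigid by (E1), so it equals $B$. In particular, the limit of $v_l$ is nonzero. Since this limit is $-\kappa_l$, we obtain $\kappa_l>0$. □

**Lemma 5.8.** *If MPEC-LICQ fails, then (3.3) holds.*

*Proof.* By Lemma 5.5, it suffices to exclude bases of positive index. Suppose that $J$ is maximal among them. Then $|J|<N$, so $J$ is not exceptional by Lemma 5.7.

Since MPEC-LICQ fails, there is $l\in I\setminus J$. Put $B=J\cup\{l\}$. As $J$ is not exceptional, $u^J\in W_B$. By maximality and Lemma 5.5, $B$ is not a basis. So there is a relation $\sum_{j\in B}v_ja_j=0$ with $v_l=1$.

Carry out the preliminary perturbation of Lemma 5.1(iii) for $B$, and restore (2.2) with multiplier $u^J$. The set $J$ remains a basis of positive index. Put $H=H(u^J)$ and choose $d\in T_J$ with $d^\top Hd<0$. Apply Lemma 5.1(iii) with $b=Hd$, and restore (2.2) with the same multiplier again.

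For the perturbed subspaces we have $T_J^\varepsilon\to T_J$ and $T_B^\varepsilon=T_J^\varepsilon\cap b^\perp$. Since $b^\top d\ne0$, both $J$ and $B$ are bases for small $\varepsilon>0$, and $T_B^\varepsilon\to T_J\cap(Hd)^\perp$. On the latter space, $H$ is nonsingular and has one negative eigenvalue fewer than on $T_J$. So the indices of $J$ and $B$ differ for small $\varepsilon$, contrary to Lemma 5.5. □

*Proof of necessity in Theorems 4.1 and 4.2, in both settings.* Let $\bar z$ be a strongly stable M-stationary point. NNAMCQ holds by Lemma 5.3. If MPEC-LICQ fails, Lemmas 5.4, 5.7 and 5.8 give (b).

If MPEC-LICQ holds, then $|I|\le N$. So no basis is exceptional by Lemma 5.7. By Lemma 3.2(iv), every set between a basis and $I$ is a basis. Lemma 5.5 now gives (a).

Finally, let $\bar z$ be a strongly stable S-stationary point. It is a strongly stable M-stationary point by Lemma 5.2. Suppose that $J$ is exceptional at $j$. Then $J$ is rigid. Restrict to $I=J\cup\{j^*\}$, and change $F$ slightly so that $u=u^J$ has $u_j<0$. Let $\sum_{l\in I} v_la_l=0$ with $v_{j^*}=1$.

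By Lemma 5.2, there is $\hat u=u+\tau v\in M_I$. From $\tau=\hat u_{j^*}\ge0$ and $\hat u_j\ge0>u_j$ we get $v_j>0$. The point of the segment $[u,\hat u]$ with zero $j$-th entry shows that $B=I\setminus\{j\}$ is a basis. Define $d$ by $a_j^\top d=1$ and $a_l^\top d=0$ for $l\in J\setminus\{j\}$. Then $a_{j^*}^\top d=-v_j<0$, so $d\in K(J,B)$. This contradicts Lemma 5.4. □

**Corollary 5.9.** *At a strongly stable S-stationary point of (2.1), every multiplier satisfies (3.2), so the point is weakly nondegenerate. If at most $N$ constraints are active, the two notions of strong stability coincide.*

*Proof.* The first assertion follows from Theorems 4.1 and 4.2 and Lemma 3.2(iv). For the second, note that by (E1) an exceptional basis requires $|I|\ge N+1$. □

In nonlinear programming, a strongly stable stationary point satisfying MFCQ but not LICQ is a local minimizer [11]. This does not extend to M-stationarity.

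**Example 5.10.** Consider at the origin of $\mathbb R^6$ the problem

$$\begin{aligned}\min\ &-y_1+2w_1-y_2+2w_2+3y_3+3w_3\\ \text{s.t. }&\ h:=y_1+w_1-y_2-w_2+y_3+w_3=0,\qquad 0\le y_i\perp w_i\ge0\quad(i=1,2,3).\end{aligned}$$

If $\tau$ is the multiplier of $h$, the three pairs have the multipliers

$$(-1-\tau,\,2-\tau),\qquad(-1+\tau,\,2+\tau),\qquad(3-\tau,\,3-\tau).$$

M-stationarity holds exactly for $\tau=\pm2$. The two bases omit $w_1$ and $w_2$, respectively. Both are rigid and exceptional.

NNAMCQ holds because every nontrivial relation among the gradients has two negative entries in some pair. On the line defined by the constraints common to both bases we have $w_1=w_2$, which gives (E2) and (E3). So the origin is a strongly stable M-stationary point. It is not a local minimizer, since the objective decreases along the feasible ray $y_1=y_2>0$ with all other variables zero.

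The origin is also not strongly stable as a C-stationary point, a concept which requires only $u_ju_{j^*}\ge0$ at biactive pairs. Indeed, replace the equation by $h=\varepsilon>0$. The points whose only nonzero coordinate is $w_1=\varepsilon$ or $y_3=\varepsilon$ are both C-stationary, with $\tau=2$ and $\tau=3$. Thus (b) covers points which no stability criterion for C-stationarity detects.

## 6 Consequences for the Bilevel Program

Let $F,G\in C^2$ and $f,g\in C^3$. Then (1.2) has the form (2.1) with $z=(x,y,\lambda)$ and $c=(\mathcal L,-G,-g,\lambda)$. Denote the set of lower level multipliers by $\Lambda(x,y)$. The *lower level LICQ* means that the gradients $\nabla_yg_i(\bar x,\bar y)$ of the active constraints are linearly independent. As in [1], stability is formulated for the pair $(x,y)$.

**Definition 6.1.** A pair $(x,y)$ is *M-stationary* (*S-stationary*) if $(x,y,\lambda)$ has this property for (1.2) for some $\lambda$. Strong stability of a pair is defined as in Definition 2.3, with balls in the $(x,y)$-space and perturbations of $(F,G,f,g)$ in $C^2\times C^2\times C^3\times C^3$.

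In [1], the $C^2$ norm is used for $f$ and $g$ too. Remark 6.3 explains why the third derivative is needed.

**Theorem 6.2.** *Let $\bar z=(\bar x,\bar y,\bar\lambda)$ be M-stationary for (1.2), where $F,G\in C^2$ and $f,g\in C^3$.*

*(i) If the conditions of Theorem 4.1 hold for (1.2) at $\bar z$, then the triple $\bar z$ is strongly stable. If in addition $\Lambda(\bar x,\bar y)=\{\bar\lambda\}$, then $(\bar x,\bar y)$ is a strongly stable M-stationary pair.*

*(ii) Under the lower level LICQ, $(\bar x,\bar y)$ is a strongly stable M-stationary pair if and only if these conditions hold.*

*Both statements hold for S-stationarity if one adds the condition that no basis is exceptional.*

*Proof.* (i) Small perturbations of the bilevel data induce small $C^2$ perturbations of (1.2) near $\bar z$. So Theorems 4.1 and 4.2 apply to the triple.

Let $\Lambda(\bar x,\bar y)=\{\bar\lambda\}$. Consider lower level multipliers $\lambda^k$ for data and pairs converging to the given ones. If they were unbounded, a normalized limit $\lambda^\infty\neq0$ would give $\bar\lambda+\lambda^\infty\in\Lambda(\bar x,\bar y)$. So they are bounded, and $\lambda^k\to\bar\lambda$. Thus all nearby stationary pairs of nearby problems come from triples near $\bar z$.

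(ii) Sufficiency follows from (i). For necessity, let $g_1,\dots,g_{p_0}$ be the active lower level constraints. There is a local $C^3$ change of coordinates $(x,y)\mapsto(x,\tilde y)=(x,\Phi(x,y))$ with $\Phi_i=-g_i$ for $i\le p_0$. Let $\tilde f$ represent $f$ in these coordinates. Locally, feasibility requires $\lambda_i=0$ for $i>p_0$, and we have

$$\mathcal L=\nabla_y\Phi^\top\big(\nabla_{\tilde y}\tilde f-(\lambda_1,\dots,\lambda_{p_0},0,\dots,0)^\top\big)+\sum_{i>p_0}\lambda_i\nabla_yg_i.$$

After multiplication by a nonsingular $C^2$ matrix function, the equations $\mathcal L=0$ and $\lambda_i=0$ $(i>p_0)$ become

$$\lambda_i=\partial_{\tilde y_i}\tilde f\ \ (i\le p_0),\qquad\lambda_i=0\ \ (i>p_0),\qquad\partial_{\tilde y_i}\tilde f=0\ \ (p_0<i\le m).$$

Eliminating $\lambda$ gives (5.1) with $q=0$. The same reduction works when $F,G,f$ are perturbed and $g_i$ is replaced by $g_i-q_i$. Locally, every permitted perturbation of (5.1) arises in this way.

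The equations which were recombined or eliminated belong to every admissible subset of $I$. Hence stationary points and their multipliers correspond bijectively, and so do linear relations among the active gradients. The entries belonging to the other constraints are unchanged. The sets $T_J$ and $K(J,B)$ lie in the tangent space of the eliminated equations and correspond under the derivative of the coordinate map. The forms $H(u)$ on $T_J$ correspond by the chain rule and (2.2). So all conditions of Theorems 4.1 and 4.2 are the same for (1.2) and (5.1).

Strong stability of the pair thus implies strong stability for (5.1) in the bilevel setting. Section 5 gives the conditions. □

**Remark 6.3.** We compare this with [1, Theorem 4.5]. Under MPEC-LICQ, the absence of exceptional bases means that the two multipliers of each biactive pair have a positive sum. In the notation of [1], the index sets $s$ and $t$ must therefore be empty, in addition to $v$. The determinant condition in (a) takes the place of the regularity assumption made there.

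The $C^3$ norm cannot be weakened to the $C^2$ norm. Let $n=m=1$, $F=\frac12x^2+y-x$ and $f=\frac12(y-x)^2$, without $G$ and $g$. The origin satisfies (a). Subtracting $2\varepsilon^3\sin(y/\varepsilon)$ from $f$ is a $C^2$-small change. It turns the constraint into $x=y-2\varepsilon^2\cos(y/\varepsilon)$. The objective $\varphi(y)$ along this curve satisfies $\varphi'(\varepsilon s)/\varepsilon\to s-2\sin s$. The limit changes sign three times, so at least three stationary points tend to the origin.

**Example 6.4.** For $\vartheta\ge0$, consider

$$\min\ -x+(2+\vartheta)y_1-\vartheta y_2\quad\text{s.t.}\quad y\in\operatorname*{Argmin}_{y'\ge0}\ \tfrac12(y_1'-x)^2+\tfrac12(y_2'-x)^2.$$

The objective equals $|x|$ on the feasible set, so the origin is the global solution. The lower level LICQ holds. After eliminating $\lambda_i=y_i-x$, four constraints are active in $\mathbb R^3$, so MPEC-LICQ fails.

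In the order $(y_1,\lambda_1;y_2,\lambda_2)$, the relation among the gradients is $(1,-1;-1,1)$. Hence NNAMCQ holds. The M-multipliers are

$$(1+\vartheta,\,1;\,-\vartheta,\,0)\qquad\text{and}\qquad(1,\,1+\vartheta;\,0,\,-\vartheta).$$

The bases $\{y_1,\lambda_1,y_2\}$ and $\{y_1,\lambda_1,\lambda_2\}$ are exceptional and rigid. On the line $y_1=\lambda_1=0$ we have $\lambda_2=y_2$, which gives (E2) and (E3). So the origin is a strongly stable M-stationary pair for every $\vartheta\ge0$.

For $\vartheta>0$, it is not S-stationary. For $\vartheta=0$, it is S-stationary but not strongly stable as such. In that case both multipliers of a biactive pair vanish, so two assumptions of [1, Theorem 4.5] fail at once.

**Example 6.5.** Let $F=f=y$ and $g=(x-y,\,-x-y)$, so that the follower chooses $y=|x|$. The lower level LICQ fails at the origin.

For nearby data, every feasible triple with $(x,y)$ near the origin has $\lambda\ne0$. If only one $g_i$ is active, stationarity with respect to $\lambda_i$ forces the multiplier of $\mathcal L$ to vanish. Then $\nabla F$ would be parallel to $\nabla g_i$, which is false. The unique nearby point with $g_1=g_2=0$ is S-stationary, with multipliers close to $\frac12$ for $-g_1,-g_2$ and zero otherwise.

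So the pair $(0,0)$ is strongly stable in both senses. However, every $\lambda\ge0$ with $\lambda_1+\lambda_2=1$ gives a stationary triple. None of these is isolated, so the conditions of Theorem 4.1 fail at each of them. The lower level LICQ therefore cannot simply be omitted from Theorem 6.2(ii).
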